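# Deciding Strong Termination of Existential Rules with Negation: the Frontier-Guarded, Weakly Sticky, Warded and Shy Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotonic negation can stop a chase that would otherwise run forever, because a sequence of rule applications may produce an atom that one of them assumed absent. Known acyclicity notions use such self-blocking only as a sufficient condition. We study the exact property, which we call *strong termination*: on every finite database, every skolem derivation that does not block itself is finite. Our rules are constant-free and have arbitrary safe negation.

First, we show for every rule set that, if such derivations reach unbounded term depth at bounded treewidth, then some finite database has an infinite one. Second, we deduce that strong termination is decidable when the positive part of each strongly connected component is frontier-guarded, weakly sticky, warded, shy or skolem-finite. The problem is ExpSpace-complete for linear, sticky, weakly sticky, warded and shy rules. It is undecidable for weakly guarded rules with one negated atom. Third, for rules with atomic heads, the decidability results carry over to the restricted chase.

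## 1 INTRODUCTION

In ontology-based query answering, a database is queried together with knowledge that completes it. Existential rules are a standard language for this knowledge, and the chase materializes what they entail. Whether the chase halts on all databases is undecidable [14]. Two lines of work respond to this. One designs acyclicity notions, which apply to all rule sets but are only sufficient. The other finds exact tests for particular classes of rules.

For rules with nonmonotonic negation, the literature we know follows the first line. Baget, Garreau, Mugnier and Rocher [2] observed that a cycle of rules is harmless if it is *self-blocking*, that is, if following it produces an atom that it assumes absent. Can one recognize *all* the rule sets whose derivations are stopped in this way? We call these sets *strongly terminating*. The main tool for positive rules, Marnette's critical instance [24], fails for them, and so does his polynomial bound on the chase (Examples 1 and 2).

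**Paper contributions.** We replace the critical instance by two measures of a derivation: the depth of its terms and its treewidth. Rules are constant-free throughout. Class names refer to the positive part of the rules, and negative bodies are only required to be safe.

*1. A test for arbitrary rules.* We can decide whether non-self-blocking derivations stay within a given depth, and whether they reach unbounded depth within a given width. The first property implies strong termination. The second refutes it, even if the derivations involved use larger and larger databases (Theorem 1). We call a rule set *narrow* if one of the two holds for some bound.

*2. Classes on which the test is exact.* Frontier-guarded, weakly sticky, warded and shy sets are narrow. So is every set whose strongly connected components are narrow (Theorem 2). Strong termination is therefore decidable for these sets, and it implies a polynomial bound. For linear, sticky, weakly sticky, warded and shy sets it is ExpSpace-complete (Theorem 3).

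*3. Limits.* For weakly guarded rules, where termination is decidable without negation [5], one negated atom makes it undecidable (Theorem 4).

*4. The restricted chase.* For atomic heads, Theorems 1 and 2 also hold for the restricted chase (Theorem 5). Without negation, this extends the decidability results of [15] for guarded and sticky rules to all the classes of item 2.

The longer proofs are in the appendix.

## 2 PRELIMINARIES

A *nonmonotonic existential* (NME) rule $R$ has the form $B^+,\mathbf{not}\,B^-\to H$. Here $B^+$, $B^-$ and $H$ are finite sets of atoms over variables, $B^+$ and $H$ are nonempty, and $\mathit{vars}(B^-)\subseteq \mathit{vars}(B^+)$. Each atom of $B^-$ is negated separately. The *frontier* $\bar x$ consists of the variables shared by $B^+$ and $H$, and the other variables of $H$ are *existential*. The *positive part* of $R$ is $B^+\to H$. We write $\mathcal R$ for a finite set of rules and $v$ for the largest number of variables in one of them.

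A *ground term* is a constant or a *null* $f^R_z(\bar t)$, where $z$ is existential in $R$ and $\bar t$ lists one ground term per frontier variable. Constants have *depth* 0. A null is one deeper than its deepest argument, and has depth 1 if it has no argument. An atom *contains* the terms that are its arguments. A *database* is a finite set of ground atoms without nulls.

An *application* $\alpha$ of $R$ assigns ground terms to $\mathit{vars}(B^+)$. We extend it by $\alpha(z)=f^R_z(\alpha(\bar x))$ and say that it *creates* these nulls. This defines the ground sets $B^+(\alpha)$, $B^-(\alpha)$ and $H(\alpha)$. All applications that create a given null have the same rule, frontier values and head.

**Definition 1 (Strong termination).** A *derivation* from a database $F$ is a finite or infinite sequence of distinct applications with $B^+(\alpha_i)\subseteq F\cup\bigcup_{j<i}H(\alpha_j)$. It is *unblocked* if no $B^-(\alpha_i)$ meets $F\cup\bigcup_j H(\alpha_j)$. The set $\mathcal R$ is *strongly terminating* if every unblocked derivation from every database is finite.

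A solver that instantiates rules on the fly commits, at each application, to the absence of the negative body, and it abandons a branch that breaks a commitment. Strong termination says that it halts whatever order it chooses. This is the property that the self-blocking test of [2] aims to certify. Without negation it is *skolem-finiteness*, the termination of the skolem chase on all databases.

**Example 1.** The rule $p(x,y),\mathbf{not}\,p(y,x)\to p(y,z)$ cannot be applied to the critical instance $\{p(a,a)\}$, yet it has an infinite unblocked derivation from $\{p(a,b)\}$. Adding $p(z,y)$ to its head makes it strongly terminating, although its positive part is still not skolem-finite.

A rule $R_2$ *depends* on $R_1$ if there are applications $\alpha_1,\alpha_2$ of these rules and a set $A$ of ground atoms, containing no null created by $\alpha_1$, such that
$$B^+(\alpha_1)\subseteq A,\qquad B^+(\alpha_2)\subseteq A\cup H(\alpha_1),\qquad B^+(\alpha_2)\not\subseteq A.$$
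The *components* of $\mathcal R$ are the strongly connected components of the graph with an edge from $R_1$ to each such $R_2$. We omit the usefulness condition of [2]. It would remove the loop on $p(x,y)\to p(y,z),p(z,y)$, whose skolem chase is infinite.

We recall the classes of rules through the facts that we use. All of them concern positive parts, and statements about values concern derivations from databases.

- A rule is *linear* if $B^+$ has one atom. It is *frontier-guarded* [4] if some atom of $B^+$, the *guard*, contains the frontier.
- A body variable is *harmless* if it occurs at a non-affected position [7]. Its values are then constants. A set is *weakly guarded* if, in each rule, one atom of $B^+$ contains all the body variables that are not harmless.
- In a *warded* set [16], the frontier variables of a rule that are not harmless, if there are any, lie in one atom, the *ward*. The ward shares only harmless variables with the rest of $B^+$.
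- A body variable can take a null $f^R_z(\bar t)$ only if it is *attacked* by $z$. In a *shy* set [21], a variable that occurs in two body atoms is not attacked, and two frontier variables from different body atoms are not attacked by the same $z$.
- In a *weakly sticky* set [8], a variable that occurs twice in a body is *unmarked* or occurs at a position of *finite rank*. Terms at positions of finite rank have bounded depth. An unmarked variable occurs in every head atom $h$ of its rule. Moreover, if a body atom $b$ of any rule has the predicate of $h$, then one of the positions of the variable in $h$ carries an unmarked variable in $b$.

Linear sets are warded, sticky sets are weakly sticky, and guarded sets are frontier-guarded.

## 3 KNOWN TERMINATION RESULTS

### 3.1 Rules without negation

Acyclicity notions range from weak acyclicity [12] to model-faithful acyclicity [10], and [2] combines the position-based and dependency-based ones. Skolem-finiteness is PSpace-complete for linear and for sticky rules, and 2ExpTime-complete for guarded and weakly guarded rules [5, 6]. These exact results rely on the critical instance.

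Restricted chase termination is decidable for linear [20], guarded and sticky [15] rules with atomic heads. The guarded and sticky cases were settled by two different methods. Decidable query answering does not by itself make termination decidable [19].

### 3.2 Rules with negation

Negation is used to remove dependencies in [23] and to discard whole cycles in [2, 3]. Gerlach, Carral and Hecher [13] study finiteness of the stable models of a given program with function symbols, and show it to be highly undecidable. Stable reasoning is already undecidable for sticky rules [1]. Küchenmeister et al. [18] analyse chains of rule instances in order to stratify rules.

Negation also creates a kind of termination that the positive skolem chase does not have.

**Example 2.** Consider the weakly guarded rules
$$\mathit{free}(x,t)\to \mathit{next}(t,t'),\mathit{pick}(x,t'),$$
$$\mathit{next}(t,t'),\mathit{pick}(x,t'),\mathit{free}(y,t),\mathit{eq}(x,x),\mathbf{not}\,\mathit{eq}(x,y)\to \mathit{free}(y,t').$$
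In an unblocked derivation, the constants that are free at a null $t'$ form a proper subset of those free at its parent $t$. So the set is strongly terminating. Yet the facts $\mathit{free}(a_i,b)$ and $\mathit{eq}(a_i,a_i)$, for $1\le i\le n$, lead to depth $n$ and at least $n!$ nulls.

### 3.3 Ideas that we reuse

Bounding the treewidth of computations is a known route to decidability [22]. Our threads (Section 5) are close to the sequences of unifiers of [2], the path-like derivations of [6], the caterpillars of [15] and the decoupled chains of [18]. The need to make the database finite also arises in the sticky case of [15]. Proposition 6 adapts a reordering argument from the appendix of [2]. Theorem 4 adapts Mayr's argument for lossy counter machines [25].

## 4 DEPTH AND WIDTH

We first remove the database from the definitions.

**Definition 2 (Trace).** A finite sequence of applications is *supported* if every positive body atom that contains a null belongs to the head of an earlier application. Its *positive atoms* are those of its positive bodies and heads. It is a *trace* if it is supported and no negative body contains a positive atom.

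Every finite unblocked derivation is a trace. Conversely, a trace, with repetitions deleted, is an unblocked derivation from its null-free positive body atoms. In a supported sequence, each null first appears in an application that creates it. Hence the terms of the sequence are closed under subterms.

A *substitution* maps constants to ground terms, and acts on nulls through their arguments. The *depth* of a sequence is the largest depth of its terms.

**Lemma 1.**

(a) If a substitution maps each application of a supported sequence $S'$ to an application of a trace $S$, then $S'$ is a trace.

(b) If the traces over some finite set of constants have unbounded depth, then $\mathcal R$ is not strongly terminating.

*Proof:* (a) An atom that is both positive and negative in $S'$ would be mapped to such an atom of $S$.

(b) There are finitely many databases over these constants and the predicates of $\mathcal R$. So one of them has arbitrarily long unblocked derivations. These form a finitely branching tree under the prefix order, and König's lemma gives an infinite branch. The branch is unblocked, since a violation would appear in a finite prefix. □

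Each application has a *body tuple*, which lists the values of its body variables. It also has a *head tuple*, which lists its frontier values followed by the nulls it creates. Tuples are labelled by their rule and their kind.

**Definition 3 (Shallow, deep, narrow).** The *width* of a sequence is the least width of a tree decomposition of its terms in which every body tuple and every head tuple lies in some bag. The set $\mathcal R$ is:

- *$d$-shallow* if all its traces have depth at most $d$, and *shallow* if this holds for some $d$;
- *$k$-deep* if its traces of width at most $k$ have unbounded depth;
- *narrow* if it is shallow or $k$-deep for some $k$.

**Theorem 1.** *Let $\mathcal R$ be any finite set of constant-free NME rules.*

1. *Given $\mathcal R$ and $d$, one can decide whether $\mathcal R$ is $d$-shallow. If it is, then $\mathcal R$ is strongly terminating, and its unblocked derivations have length polynomial in the size of the database.*
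2. *Given $\mathcal R$ and $k$, one can decide whether $\mathcal R$ is $k$-deep. If it is, then $\mathcal R$ is not strongly terminating.*

*Running both tests for $d,k=0,1,2,\dots$ thus gives a procedure for strong termination that is never wrong and halts exactly on the narrow sets.*

The difficulty in item 2 is that deeper traces may use more constants, and identifying constants may block them.

**Example 3.** Take the rule $q(x,u),e(x,y),\mathbf{not}\,e(y,x)\to q(y,z),s(u,z)$. An $e$-path of length $n$ gives a trace of depth $n$ and width 2. Wrapping the path around a loop or a cycle of length two blocks the trace. Wrapping it around a directed triangle does not.

We show that such a wrapping always exists once the trace has been made periodic.

**Proposition 1 (Unravelling).** From $\mathcal R$ and $d$ one can compute $k$ such that, if $\mathcal R$ has a trace of depth greater than $d$, then it has such a trace of width at most $k$.

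**Proposition 2 (Pumping).** Given $\mathcal R$, $k$ and $d$, one can decide whether some trace has width at most $k$ and depth greater than $d$, and whether $\mathcal R$ is $k$-deep.

If $\mathcal R$ is $k$-deep, there are a finite set $U$ and traces $S_n$ of depth at least $n$, for all $n\ge1$, with the following structure. The terms of $S_n$ are the terms named $(e,i)$, for $e\in U$ and $2\le i\le n$, and a number of others that does not depend on $n$. Some of the others are called *persistent*. Call an index $i$ *inner* if $3\le i\le n-1$.

**(P)** If a tuple of $S_n$ contains $(e,i)$ with $i$ inner, then each of its terms is persistent or has an index within 1 of $i$. If $i+m$ is also inner, then *shifting* the tuple by $m$ gives a tuple of $S_n$ with the same label. Shifting adds $m$ to all indices and fixes the persistent terms.

**Proposition 3 (Folding).** For each $n$ there is a substitution $\varphi$ from constants to constants such that $\varphi(S_n)$ is a trace, and the number of its constants is bounded independently of $n$.

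*Proof:* Draw an edge $e\to e'$ on $U$ if, for an inner $i$, the term $(e,i)$ is a null with an argument of the form $(e',i')$. By (P), this does not depend on the inner index chosen. Let $\rho(e)$ be the greatest length of a walk from $e$. It is either infinite or less than $|U|$.

Put $L=|U|+3$. Let $\varphi$ identify the constants $(e,i)$ and $(e,j)$ whenever $L\le i,j\le n-L$ and $i\equiv j \pmod 3$, and make no other identification. The number of remaining constants is bounded. The map $\varphi$ preserves depth, and $\varphi(S_n)$ is supported.

*Claim.* If $s\ne t$ are terms of $S_n$ with $\varphi(s)=\varphi(t)$, then $s=(e,i)$ and $t=(e,j)$, where $i\equiv j\pmod 3$, $\rho(e)$ is finite, and
$$L-\rho(e)\le i,j\le n-L+\rho(e).$$
In particular, $4\le i,j\le n-4$.

We first note a consequence. Let $\bar s\ne\bar t$ be lists of terms, each drawn from a single tuple, with $\varphi(\bar s)=\varphi(\bar t)$. Assume that the claim holds for every pair $(s_l,t_l)$. Then:

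**(∗)** $\bar t$ is the shift of $\bar s$ by a single $m\ne0$.

Indeed, choose $l$ with $s_l\neq t_l$, and write $s_l=(e,i)$ and $t_l=(e,i+m)$. Consider another position $l'$. If $s_{l'}$ is persistent, the claim gives $t_{l'}=s_{l'}$. Otherwise $s_{l'}=(e',i')$ by (P), and $t_{l'}=(e',i'+m')$ for some multiple $m'$ of 3, possibly zero. Applying (P) to both tuples gives $|m-m'|\le2$, so $m'=m$.

We now prove the claim by induction on depth. For constants it is the definition of $\varphi$. For nulls, we have $s=f(\bar s)$ and $t=f(\bar t)$ with $\bar s\ne\bar t$, so (∗) applies. Shift by $m$ the head tuple that creates $s$. The result is a head tuple of the same rule with frontier values $\bar t$. So $t$ is the shift of $s$. As $s\ne t$, we get $s=(e,i)$ and $t=(e,i+m)$.

Since $m\neq0$, every non-persistent $s_l=(e_l,i_l)$ differs from $t_l$. By induction, each $\rho(e_l)$ is finite and $4\le i_l\le n-4$. As $|i-i_l|\le1$, the index $i$ is inner, so the $e_l$ are exactly the successors of $e$. Thus $\rho(e)$ is finite and $\rho(e)\ge\rho(e_l)+1$. The bounds on $i$ and $i+m$ follow from those on $i_l$ and $i_l+m$. This proves the claim.

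Finally, suppose that $\varphi(a)=\varphi(b)$, where $a$ is a positive atom of $S_n$ and $b\in B^-(\beta)$ for some $\beta$ in $S_n$. Then $a\ne b$, since $S_n$ is a trace. The arguments of each atom lie in one tuple, so by (∗) the atom $a$ is a shift of $b$. Shifting the body tuple of $\beta$ by the same amount gives an application of $S_n$ whose negative body contains $a$. This is a contradiction. □

*Proof of Theorem 1:* Both tests are decidable by Propositions 1 and 2. If $\mathcal R$ is $d$-shallow, unblocked derivations from $F$ use only terms of depth at most $d$ over the constants of $F$. There are polynomially many such terms, and hence polynomially many applications. If $\mathcal R$ is $k$-deep, rename the constants of the traces $\varphi(S_n)$ injectively into one finite set and apply Lemma 1(b). □

Every atom of a stable model of the skolemized rules is in the database or is produced by a finite unblocked derivation. So if $\mathcal R$ is narrow and strongly terminating, its stable models have polynomial size. Guessing and checking one puts cautious entailment of Boolean conjunctive queries in coNP for data complexity.

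## 5 NARROW CLASSES

**Theorem 2.** *Let $\mathcal R$ be a finite set of constant-free NME rules. Suppose that the positive part of each component is frontier-guarded, weakly sticky, warded, shy or skolem-finite. Then $\mathcal R$ is narrow. Hence strong termination is decidable for such sets, and it is equivalent to shallowness.*

For three of these classes it suffices to follow one atom from rule to rule, and to take all other body atoms from the database.

**Definition 4 (Thread).** Fix disjoint infinite sets of *data symbols* and *null symbols*. A *thread* starts from an atom $a_0$ over data symbols and an argument $t_0$ of $a_0$. It has finitely many steps. Step $i$ consists of a rule $R_i$, a map $\theta_i$ from its variables to symbols, an atom $a_i\in\theta_i(H_i)$ and an argument $t_i$ of $a_i$, such that:

1. $a_{i-1}\in\theta_i(B_i^+)$, and the other atoms of $\theta_i(B_i^+)$ contain only data symbols, each of which occurs in $a_{i-1}$ or is new;
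2. the existential variables receive distinct new null symbols;
3. $t_{i-1}$ is the value of a frontier variable, and $t_i$ is either $t_{i-1}$ or one of these new null symbols.

The step is *creating* if $t_i$ is new. The thread is *unblocked* if no $\theta_i(B_i^-)$ meets any $\theta_j(B_j^+\cup H_j)$.

**Proposition 4.** (a) An unblocked thread with $m$ creating steps yields a trace of width less than $v$ and depth at least $m$. (b) A weakly sticky, warded or shy set that is not shallow has unblocked threads with arbitrarily many creating steps.

**Proposition 5.** Every frontier-guarded set is narrow.

**Proposition 6.** If every component of $\mathcal R$ is shallow, then so is $\mathcal R$.

*Proof of Theorem 2:* A component with a skolem-finite positive part is shallow. Indeed, identifying all constants preserves depth and sends the positive atoms of any trace into the finite chase of the critical instance. The other components are narrow by Propositions 4 and 5. If some component is $k$-deep, so is $\mathcal R$. Otherwise Proposition 6 applies. □

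Threads also give an acyclicity notion that is exact on these classes. The *state* of a thread after step $i$ is $(a_i,t_i,P_i,N_i)$. Here $P_i$ and $N_i$ are the positive and the negative atoms of steps $1,\dots,i$ whose arguments all occur in $a_i$. States are taken up to a renaming of symbols that respects their kind.

The *thread graph* has these states as nodes, and its initial nodes are the states $(a_0,t_0,\emptyset,\emptyset)$. An edge is a step that makes no atom both positive and negative, counting its own atoms and those of the state.

**Theorem 3 (Complexity).** *A weakly sticky, warded or shy set of constant-free NME rules is strongly terminating if and only if its thread graph has no reachable cycle through a creating edge. Strong termination is ExpSpace-complete for each of these classes, and also for linear sets and for sticky sets.*

*Proof:* A symbol used both up to step $i$ and after step $i$ occurs in $a_i$. So any conflict between step $i+1$ and an earlier step is visible in the state, and the next state is determined by the state and the step. Paths from initial nodes therefore correspond to unblocked threads. The graph is finite, so the characterization follows from Proposition 4 and Theorem 1.

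A state has exponential size. A reachable cycle can thus be guessed in exponential space, and Savitch's theorem gives the upper bound. The lower bound is proved in the appendix. □

In particular, no coNP test, which is the complexity sought in [2], is both sound and complete on linear rules with negation.

## 6 LIMITS

**Theorem 4.** *Strong termination of weakly guarded constant-free NME rules is $\Pi^0_1$-complete. Hardness holds with predicates of arity at most two and a single negated atom in the whole set.*

So the strongly terminating sets are not recursively enumerable, whereas the skolem-finite sets are [24].

Strong termination implies that all stable models are finite, but it is a stronger requirement. It cannot be replaced by the weaker one in Theorem 2.

**Proposition 7.** It is undecidable whether all stable models are finite on every database, even for sets whose positive part is at once sticky, warded and shy.

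## 7 EXTENSION TO THE RESTRICTED CHASE

In this section every head is a single atom. A ground atom *covers* $\alpha$ if it is the image of the head of the rule of $\alpha$ under a map that agrees with $\alpha$ on the frontier. A derivation from $F$ is *restricted* if no application is covered by an atom of $F$ or by an earlier head. No null is then created twice, so skolem terms are just names for fresh values.

A *restricted trace* is a trace with pairwise distinct heads in which no application that has a null among its frontier values is covered by an earlier head. Every finite unblocked restricted derivation is a restricted trace.

**Theorem 5.** *For constant-free NME rules with atomic heads, Theorems 1 and 2 remain true when "derivation" and "trace" are read as "restricted derivation" and "restricted trace". In particular, for the classes of Theorem 2, one can decide whether all unblocked restricted derivations from all databases are finite.*

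Gogacz, Marcinkowski and Pieris [15, Theorem 4.1] proved that, for atomic-head rules without negation, a database with an infinite restricted derivation also has a fair infinite one. This gives the following.

**Corollary.** *Termination of the restricted chase, on all databases and for all fair orders, is decidable for constant-free, negation-free, atomic-head rule sets whose components are each frontier-guarded, weakly sticky, warded, shy or skolem-finite.*

## 8 CONCLUSION

Self-blocking can be analysed exactly, with no restriction on safe negation, for frontier-guarded, weakly sticky, warded and shy rules. One procedure handles all these classes and their combinations along the dependency graph, and it extends to the restricted chase for atomic heads. For weakly guarded rules, no exact test of strong termination exists.

We leave open the exact complexity for frontier-guarded rules and for the restricted chase. Our method also does not cover the restricted chase with non-atomic heads.

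## Appendix

### Proposition 1 (Unravelling)

*Proof:* Cut the trace after the first application $\alpha^*$ that creates a term of depth $d+1$. Each application then involves at most $v^{d+2}$ constants.

Build a finite tree whose root is labelled $\alpha^*$. A node labelled $\alpha$ has one child for each atom $a\in B^+(\alpha)$ that contains a null. This child is labelled by an earlier application with $a$ in its head. Going down the tree, rename the constants of each label injectively. The renaming of a child agrees with that of its parent on the constants that occur anywhere in $a$, and uses new constants elsewhere.

List the renamed applications with children before parents. This sequence is supported, has depth $d+1$, and maps back into the trace. By Lemma 1(a) it is a trace.

Give each node, as its bag, all terms of depth at most $d+1$ over its constants. The nodes that use a given constant form a subtree. The nodes whose bag holds a given term form an intersection of such subtrees, so they are connected. The size of the bags is computable from $\mathcal R$ and $d$. □

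### Proposition 2 (Pumping)

*Proof:* View a trace as a finite structure on its terms, with one relation for the body tuples and one for the head tuples of each rule. Add a set $M$ of nulls that is linearly ordered by the subterm relation. The depth of the trace is the largest possible $|M|$. Up to isomorphism, these structures are characterized by the following conditions.

1. Each element occupies an existential place of a head tuple at most once. Two head tuples with the same rule and frontier values are equal. The relation from the frontier values to the existential values of head tuples is acyclic. Hence the elements denote distinct ground terms.
2. Every element occurs in a tuple. For each rule, its body tuples and its head tuples give the same set of frontier values.
3. Every nonempty set $X$ of body tuples contains one whose positive body atoms with nulls all lie in heads of applications outside $X$.
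4. No negative atom is positive, and $M$ is a chain of nulls.

Condition 3 says exactly that the applications can be ordered into a supported sequence. All four conditions are expressible in monadic second-order logic with quantification over sets of tuples.

A structure of treewidth at most $k$ is *coded* by a finite binary tree. Each node carries at most $k+1$ names from a fixed set of $2k+2$ names, and some tuples over its names. The same name at adjacent nodes denotes the same element. For every sentence of the above logic, the codes of its models form a regular tree language, and an automaton for it is computable [9, 17]. Adding the condition $|M|>d$ and testing emptiness solves the first decision problem.

We may require that membership in $M$ is stated only at the topmost node of an element. Call a node *marked* if it states such a membership. Then $\mathcal R$ is $k$-deep if and only if accepted codes have unboundedly many marked nodes.

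Take a deterministic bottom-up automaton whose state also records the names of the current node, and let $N$ be its number of states. Suppose an accepted code has more than $2^{N+1}$ marked nodes. Descend from the root, always to a child whose subtree has the most marked nodes. This count takes more than $N$ values along the way. So two nodes of the branch have the same state and different counts.

The code thus has the form $C[P[T]]$, where the context $P$ has a marked node and every $C[P^n[T]]$ is accepted. Hence $\mathcal R$ is $k$-deep if and only if some accepted code has more than $2^{N+1}$ marked nodes. This is decidable.

Let $S_n$ be the trace coded by $C[P^n[T]]$. Its depth is at least $n$. A name that is present on the whole path from the root of $P$ to its hole, both included, denotes one element throughout all the copies of $P$. Call these elements persistent. An element that occurs at both ends of a copy is persistent.

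For $2\le i\le n$, the elements whose topmost node lies in the $i$-th copy correspond to pairs of a node of $P$ and a name absent from its parent. These pairs form a set $U$ that does not depend on $i$, and we name the elements $(e,i)$. The number of remaining elements does not depend on $n$.

A tuple that contains $(e,i)$, with $i$ inner, is stated in a copy $b\in\{i,i+1\}$, so $3\le b\le n$. Each name at a node of such a copy denotes a persistent element, some $(e',b)$ or some $(e',b-1)$, in a way that does not depend on $b$. This gives (P). □

### Proposition 4 (Threads)

*Proof of (a):* Suppose that steps $i<j$ have the same rule and the same frontier values. Then $t_{j-1}$ already occurs in the body of step $i$, so none of the steps $i,\dots,j-1$ is creating. Replace steps $i,\dots,j$ by one step that has the body of step $i$ and the head, atom and term of step $j$. The result is a thread with as many creating steps. It has no new positive or negative atom, so it is unblocked.

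Repeat this until no such pair remains. Then read the data symbols as distinct constants, and replace each null symbol by its skolem term. By induction on the steps, this replacement is injective. We obtain a trace whose depth is at least $m$. The sets of symbols of the steps form a path decomposition with bags of size at most $v$. □

*Proof of (b):* In the weakly sticky case, let $d_0$ bound the depth of terms at positions of finite rank. In the other cases, let $d_0=0$. Take a trace $S$ of large depth $n$.

*Extracting a path.* Start at a head position that holds a term of depth $n$, and walk backwards. Suppose the current position holds the variable $y$ in the head atom $h$ of an application $\alpha$. If $y$ is a frontier variable, put $x=y$. Otherwise let $x$ be a frontier variable whose value is one less deep than $\alpha(y)$. Stop when the next value would have depth at most $d_0$. Choose a position of $x$ in a positive body atom $b$. The atom $\alpha(b)$ contains a null, so it lies in an earlier head, and we continue from the same position there.

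Read forwards, this gives applications $\alpha_i$ with atoms $b_i,h_i$ and variables $x_i,y_i$. We have $\alpha_i(h_i)=\alpha_{i+1}(b_{i+1})$, and $y_i$ and $x_{i+1}$ share a position in these atoms. Each $\alpha_i(x_i)$ is deeper than $d_0$, and $n-d_0-1$ of the $y_i$ are existential.

In the weakly sticky case, let $K_i$ be the set of values of the unmarked variables of $\alpha_i$. These are frontier values, and $K_i\subseteq K_{i+1}$. As $|K_i|\le v$, we can pass to a segment on which $K_i$ is a fixed set $K$, keeping at least $(n-d_0-1)/(v+1)$ existential $y_i$.

*Lifting the path.* We build a thread and a map $g$ from symbols to ground terms with $g\circ\theta_i=\alpha_i$. Obtain $a_0$ from $\alpha_1(b_1)$ by replacing distinct arguments with distinct data symbols, and let $t_0$ stand for $\alpha_1(x_1)$. Step $i$ is defined as follows.

- Set $\theta_i(b_i)=a_{i-1}$.
- Send each other body variable $y$ to a data symbol $c$ with $g(c)=\alpha_i(y)$. Take $c$ from $a_{i-1}$ if possible. Otherwise use a new symbol, one per value.
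- Send each existential variable $z$ to a new null symbol with image $\alpha_i(z)$.
- Put $a_i=\theta_i(h_i)$ and $t_i=\theta_i(y_i)$.

By construction, $g$ is injective on the data symbols of each step and sends null symbols to nulls. Two things must be checked:

(A) a variable repeated in $b_i$ meets equal symbols in $a_{i-1}$;

(B) a variable that $b_i$ shares with another positive body atom meets a data symbol.

*Weakly sticky sets.* The image of a null symbol is deeper than all frontier values of the application that creates it. So it is deeper than $d_0$ and does not belong to $K$. A variable that occurs twice in a body has a value of depth at most $d_0$ or in $K$. It therefore meets only data symbols, and these are equal by injectivity. This gives (A) and (B).

*Warded and shy sets.* In the warded case, $x_i$ is a frontier variable that takes a null, so $b_i$ is the ward. In both cases, then, the variables that $b_i$ shares with other atoms take constants under $\alpha_i$. This gives (B).

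For (A), we show by induction that $g$ is injective on the arguments of $a_i$. This holds for $a_0$. The new null symbols have distinct images, which are deeper than all frontier values. So a collision could only involve a null symbol $\theta_i(x)$ from $a_{i-1}$ and a new data symbol $\theta_i(y)$, where $x$ and $y$ are frontier variables, $x$ occurs in $b_i$ and $y$ does not. Then $\alpha_i(x)=\alpha_i(y)$ is a null. In a warded set this is impossible, because $y$ is harmless. In a shy set it is impossible, because $x$ and $y$ would be attacked by the same variable.

The thread is unblocked, since $g$ maps it into $S$. Step $i$ is creating whenever $y_i$ is existential. □

The shortening in (a) preserves the property that $g$ maps each step to an application of $S$. So the sequence obtained by applying (b) and then (a) is mapped into $S$ by a substitution.

### Proposition 5 (Frontier-guarded rules)

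A frontier-guarded body may link terms that are far apart in a tree decomposition. We deal with this first. Define the *loose width* like the width, but require only that each head tuple and each single positive body atom lies in a bag.

**Lemma 2.** For every $\mathcal R$ and $k$ there is $k'$ such that every trace of loose width at most $k$ can be turned into a trace of width at most $k'$ by changing only the values of non-frontier body variables.

*Proof:* Let $P$ be the set of positive atoms of the trace $\alpha_1,\dots,\alpha_n$. The *rank* of $a\in P$ is 0 if $a$ is null-free, and otherwise the least $i$ with $a\in H(\alpha_i)$. An assignment is *admissible* for $i$ if it agrees with $\alpha_i$ on the frontier, sends the positive body to atoms of $P$ of rank less than $i$, and sends the negative body outside $P$. Any choice of admissible assignments is a trace.

Fix a decomposition of degree at most 3 that witnesses the loose width. For a directed edge $e=(u,w)$, let $A_e$ be the intersection of the two bags. Let $V_e$ be the set of terms that occur only on the side of $w$. An atom of $P$ with a term in $V_e$ has all its terms in $A_e\cup V_e$.

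Consider a rule with a partial assignment of its body variables into $A_e\cup V_e$, and call a variable *outer* if its value is in $V_e$. This is a *fragment at $e$* if:

- every positive body atom with an outer variable is fully assigned and sent into $P$;
- no fully assigned negative atom is sent into $P$.

Its *cost* is the largest rank of those positive atoms, or 0 if there are none. Its *type* consists of the rule, the set of outer variables, and the assignment of the other variables. There are at most $N=|\mathcal R|(k+3)^v$ types at $e$.

*Exchange.* Let $e=(u,w)$. Let $\sigma$ be either an admissible assignment with its frontier values in the bag of $u$, or a fragment at $(u_0,u)$ with $u_0\ne w$. Restricting $\sigma$ to the variables with values in $A_e\cup V_e$ gives a fragment at $e$. Replace it by any fragment of the same type and no greater cost.

Then $\sigma$ remains admissible, or remains a fragment of the same type and no greater cost. Indeed, only atoms with a variable that is outer for $e$ change. The positive ones, and the negative ones that the new fragment fully assigns, are handled by the definition of a fragment. Any other such negative atom that is fully assigned has one term in $V_e$ and one outside $A_e\cup V_e$, so it is not in $P$.

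*Choice.* By induction on the size of the side of $w$, choose one cheapest fragment of each realizable type at $e=(u,w)$. Let $W_e$ be the set of outer values of the chosen fragments, so that $|W_e|\le Nv$. By exchanging along the edges $(w,w')$ with $w'\ne u$, we can ensure that
$$W_{(u,w)}\subseteq \mathit{bag}(w)\cup\bigcup_{w'\ne u}W_{(w,w')}.$$

For each $\alpha_i$, take a node $u$ whose bag holds its head tuple, and exchange for the chosen fragments along all edges leaving $u$. The new body tuple lies in $\mathit{bag}(u)\cup\bigcup_wW_{(u,w)}$. These enlarged bags have size at most $k+1+3Nv$. By the displayed inclusion, each added term is connected, through enlarged bags that hold it, to an original bag that holds it. So the enlarged bags form a tree decomposition. □

*Proof of Proposition 5:* Suppose $\mathcal R$ is not shallow. Take a trace $S$ with a term $t$ of depth $n\ge1$, and an application $\alpha_0$ that creates a subterm of $t$ of depth 1. The frontier values of $\alpha_0$ form a set $C$ of constants. Let $I$ be the set of terms that have a subterm, proper or not, created by $\alpha_0$. Let $S'$ be the subsequence of applications whose head contains a term of $I$.

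Consider $\alpha$ in $S'$. If it has no frontier value in $I$, then it creates a null of $\alpha_0$, so $H(\alpha)=H(\alpha_0)$. Otherwise its guard contains a term of $I$, and so lies in an earlier head of $S'$. By induction, all heads of $S'$ have their terms in $I\cup C$.

In each application of $S'$, replace the values outside $I\cup C$ by new constants private to that application. Heads do not change. A positive body atom with a term of $I$ lies in an earlier head of $S'$, so it does not change either. The other positive body atoms become null-free. The result is supported and maps back into $S$. By Lemma 1(a) it is a trace, and its depth is at least $n$.

Take the head tuple of $\alpha_0$ as a root bag. Attach each further head tuple, when it first appears, to the bag of a head that contains its guard. The nulls it creates are new at that point. For each application, also attach to the root a bag made of $C$ and its private constants. This shows that the loose width is less than $2v$. By Lemma 2, $\mathcal R$ is $k'$-deep for some $k'$. □

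### Proposition 6 (Components)

*Proof:* Let $S$ be a trace of depth $n$ without repetitions. The *source* of a positive atom that contains a null is the first application with this atom in its head. Write $\alpha\prec\beta$ if $\alpha$ is the source of an atom of $B^+(\beta)$, and $\prec^*$ for the reflexive and transitive closure. Let $\gamma_t$ be the first application that creates the null $t$. A source that creates $t$ is $\gamma_t$, because all creators of $t$ have the same head.

(i) *If a positive atom $a$ contains a null $t$, then $\gamma_t\prec^*\mathit{source}(a)$.* Either the source creates $t$, or $t$ occurs in one of its positive body atoms and we use induction on the position of the source.

(ii) *If $\alpha\prec^*\beta$, the dependency graph has a path, possibly empty, from the rule of $\alpha$ to the rule of $\beta$.* We use induction on the position of $\beta$. For $\alpha\neq\beta$, let $\gamma$ be the last application with $\alpha\prec^*\gamma\prec\beta$. Let $A$ consist of $B^+(\gamma)$ and the atoms of $B^+(\beta)$ that do not have $\gamma$ as their source.

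No null created by $\gamma$ occurs in $B^+(\gamma)$, since $\gamma$ is its first creator. None occurs in the other atoms of $A$, by (i) and the choice of $\gamma$. An atom with source $\gamma$ is not in $A$. So the rule of $\beta$ depends on the rule of $\gamma$, and the induction hypothesis applies to $\gamma$.

Now take nulls $t_1,\dots,t_n$, each an argument of the next. By (i) and (ii), their rules lie in this order on a walk in the dependency graph. So at least $n/|\mathcal R|$ consecutive ones are created by rules of one component $\mathcal C$.

Keep only the applications of rules in $\mathcal C$. In their values, replace each maximal subterm that is a null of a rule outside $\mathcal C$ by a new constant, one per null. If a positive body atom still contains a null, then (i) and (ii) place the rule of its source on a path from $\mathcal C$ to $\mathcal C$, so the source was kept. The sequence is therefore supported, and it maps back into $S$. By Lemma 1(a), $\mathcal C$ has a trace of depth at least $n/|\mathcal R|$. Hence $n$ is bounded if all components are shallow. □

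### Theorem 3 (Lower bound)

*Proof:* The following corridor tiling problem is ExpSpace-complete [11]. We are given a set $T$ of $q$ tiles, horizontal and vertical relations $\mathsf H,\mathsf V\subseteq T^2$, tiles $s_{\rm in},s_{\rm fin}$, and $n$ in unary. We ask whether there is a finite tiling with rows of length $2^n$ whose first row starts with $s_{\rm in}$ and whose last row starts with $s_{\rm fin}$. A shortest such tiling has at most $q^{2^n}$ rows.

A *value* is a pair of a tile and a digit in $\{0,\dots,q-1\}$. The digits of a row encode a counter. A rule *asserts* an atom by having it in its head, and *denies* it by having it in its negative body. It *writes* a value $e$ at $(w,\bar x)$ by asserting $\mathit{val}_e(w,\bar x)$ and denying $\mathit{val}_{e'}(w,\bar x)$ for all $e'\ne e$.

Every positive body is a single atom $\mathit{cell}_{r,t,c}(o,l,u,w,x_1,\dots,x_n)$ with distinct variables. So the positive part belongs to all the classes of the theorem. The variables $o,l$ stand for the bits 0 and 1, and $u,w$ for the previous and the current row. The list $\bar x$ is the column number, least significant bit first. The flag $r\in\{0,1\}$ says whether the current row restarts the tiling. The index $t\in T\cup\{\#\}$ is the tile to the left, and $c\in\{0,1\}$ is a carry.

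Consider all $r,t,c$, all values $(s,d),(s',d')$, all $c'\in\{0,1\}$ and all $j\in\{0,\dots,n\}$ such that:

- $t=\#$ or $(t,s')\in\mathsf H$;
- if $r=0$, then $(s,s')\in\mathsf V$ and $d+c=d'+qc'$;
- if $r=1$, then $c'=0$, and if also $t=\#$, then $s=s_{\rm fin}$ and $s'=s_{\rm in}$;
- if $j=n$, then $c'=0$.

The corresponding rule writes $(s,d)$ at $(u,\bar x)$ and $(s',d')$ at $(w,\bar x)$. It asserts $\mathit{one}(l),\mathit{one}(x_1),\dots,\mathit{one}(x_j)$ and denies $\mathit{one}(o)$. If $j<n$, it denies $\mathit{one}(x_{j+1})$, and its head also contains
$$\mathit{cell}_{r,s',c'}(o,l,u,w,\underbrace{o,\dots,o}_{j},l,x_{j+2},\dots,x_n).$$
If $j=n$, there is one rule for each $r'\in\{0,1\}$, whose head also contains $\mathit{cell}_{r',\#,1}(o,l,w,z,o,\dots,o)$ with $z$ existential. The set has polynomial size.

Suppose a tiling exists. Start from $\mathit{cell}_{1,\#,1}(o,l,u_0,u_1,o,\dots,o)$, with four distinct constants. Write the last row of a shortest tiling on $u_0$, and repeat that tiling forever from $u_1$ on, using row numbers as counters. Distinct rows are represented by distinct terms, so this infinite derivation is unblocked.

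Conversely, suppose the set is not strongly terminating. It is then not shallow, and Proposition 4(b) gives unblocked threads with arbitrarily many existential steps. After the first such step, the column consists of the symbols $o$ and $l$, and the atoms $\mathit{one}$ force the choice of $j$. So the thread sweeps all $2^n$ columns in order between consecutive existential steps.

Each sweep writes a horizontally correct row on $w$, and the next sweep must write the same values on that symbol. A sweep with $r=0$ respects $\mathsf V$ and increments the counter without overflow. So at most $q^{2^n}$ consecutive sweeps have $r=0$, and a long thread contains two complete sweeps with $r=1$. The rows from one such sweep up to, but excluding, the next form a tiling.

Since ExpSpace is closed under complement, strong termination is ExpSpace-hard. □

### Theorem 4 (Weakly guarded rules)

*Proof:* *Membership.* Take an infinite unblocked derivation from a database with $N$ constants. All nulls of a body tuple lie in one body atom, and hence in one earlier head. Put the $N$ constants in every bag, and attach each new head tuple to the bag of that earlier head, or to a root bag if the body has no null. This shows that the prefixes of the derivation have width at most $N+v$, so $\mathcal R$ is $(N+v)$-deep. By Theorem 1, non-termination is recursively enumerable.

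*Token machines.* A *token machine* has finitely many states and counters. A transition either moves one unit from a nonzero counter $c$ to another counter $c'$, or tests that a counter $c$ is zero. Given a deterministic two-counter machine $M$, build a token machine with two further counters, $\mathit{fuel}$ and $\mathit{spent}$.

Before each instruction of $M$, it moves a unit from $\mathit{fuel}$ to $\mathit{spent}$. Increments take from $\mathit{fuel}$, and decrements give to $\mathit{spent}$. In the halting state of $M$, it may move units from any other counter to $\mathit{fuel}$. From that state it may also test both counters of $M$ for zero and restart in the initial state.

If $M$ halts from zero counters, enough fuel gives an infinite run. Conversely, the total number of units is constant, so an infinite run from any configuration can stay forever neither in the simulation nor in the halting state. It therefore restarts twice, and in between it performs a halting computation of $M$.

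*The rules.* For a transition $\delta$ from state $p$ to state $q$, take the first rule below if it moves from $c$ to $c'$, and the second if it tests $c$:
$$\mathit{st}_p(t),\mathit{in}_c(x,t)\to \mathit{next}_\delta(t,t'),\mathit{st}_q(t'),\mathit{pick}(x,t'),\mathit{in}_{c'}(x,t'),$$
$$\mathit{st}_p(t)\to \mathit{next}_\delta(t,t'),\mathit{st}_q(t').$$
In both cases add, for each counter $e\ne c$,
$$\mathit{next}_\delta(t,t'),\mathit{in}_e(y,t)\to \mathit{in}_e(y,t').$$
For a move, also add
$$\mathit{next}_\delta(t,t'),\mathit{in}_c(y,t),\mathit{other}(y,t')\to \mathit{in}_c(y,t').$$
The only rule with negation is
$$\mathit{pick}(x,t),\mathit{eq}(x,x),\mathit{eq}(y,y),\mathbf{not}\,\mathit{eq}(x,y)\to \mathit{other}(y,t).$$
The variables $x$ and $y$ are harmless, so the set is weakly guarded.

An infinite run gives an infinite unblocked derivation. Use one constant $a$ per unit, with the fact $\mathit{eq}(a,a)$, and describe the first configuration at one further constant.

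Conversely, an infinite unblocked derivation creates infinitely many nulls. Each has the form $f_\delta(t)$ or $f_\delta(t,a)$ with $a$ a constant of the database. By König's lemma there are nulls $t_1,t_2,\dots$, where $t_{i+1}$ is built from $t_i$ by some transition $\delta_i$. A null receives its $\mathit{st}$, $\mathit{pick}$ and incoming $\mathit{next}$ atoms only at its creation. In particular, the $\delta_i$ form a path in the machine.

Let $C_e(i)$ be the set of constants $a$ such that $\mathit{in}_e(a,t_i)$ is derived.

- If $\delta_i$ tests $c$, then $C_c(i+1)=\emptyset$.
- If $\delta_i$ moves $a$ from $c$ to $c'$, then $a\in C_c(i)$ and $C_{c'}(i+1)\subseteq C_{c'}(i)\cup\{a\}$. Also $C_c(i+1)\subseteq C_c(i)\setminus\{a\}$, because deriving $\mathit{other}(a,t_{i+1})$ would make $\mathit{eq}(a,a)$ both positive and negative.
- For every counter $e$ not involved in $\delta_i$, we have $C_e(i+1)\subseteq C_e(i)$.

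So $\sum_e|C_e(i)|$ never increases, and it is eventually constant. From then on, each test is applied to an empty set, and each move transfers exactly one unit. The cardinalities thus form an infinite run. Hence the rules are strongly terminating if and only if $M$ does not halt. □

### Proposition 7 (Finiteness of stable models)

*Proof:* Let $\phi$ be an equality-free relational sentence that is false in the empty structure. Write it using negated atoms, the connective NOR and non-vacuous existential quantifiers. By Trakhtenbrot's theorem, it is undecidable whether such a sentence has a finite model.

For each subformula $\psi$ with free variables $\bar x$, let $D(\bar x)$ consist of the atoms $\mathit{dom}(x)$ for $x$ in $\bar x$. Take one rule according to the form of $\psi$:

- for $\neg a$: $\ \mathit{run}(z),D(\bar x),\mathbf{not}\,a\to q_\psi(\bar x,z)$;
- for $\psi_1$ NOR $\psi_2$: $\ \mathit{run}(z),D(\bar x),\mathbf{not}\,q_{\psi_1}(\bar x_1,z),\mathbf{not}\,q_{\psi_2}(\bar x_2,z)\to q_\psi(\bar x,z)$;
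- for $\exists y\,\psi'$: $\ q_{\psi'}(\bar x,y,z)\to q_\psi(\bar x,z)$.

Add the rules $s(x,y)\to s(y,z)$ and $s(x,y)\to \mathit{run}(z)$, and finally
$$\mathit{run}(z),\mathbf{not}\,q_\phi(z),\mathbf{not}\,\mathit{bad}(z)\to \mathit{bad}(z).$$
No variable occurs twice in a positive body, and $\mathit{dom}$ occurs in no head. So the positive part is sticky, warded and shy.

If the database has no $s$-atom, no null is created and all stable models are finite. Otherwise every stable model is infinite and contains $\mathit{run}(z_0)$ for a null $z_0$. By induction on $\psi$, it contains $q_\psi(\bar a,z_0)$ exactly when $\psi(\bar a)$ holds in the database restricted to $\mathit{dom}$. The last rule then forces $\phi$ to hold in this finite structure.

Conversely, take a finite model of $\phi$, its $\mathit{dom}$ facts and one $s$-atom. The rules other than the last are stratified, and the last rule does not apply in their stable model. So there is an infinite stable model. □

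### Theorem 5 (Restricted chase)

*Proof:* We adapt the two parts of Lemma 1, the pumping and the folding.

*Lemma 1(a).* Let $g$ map a supported sequence $S'$ into a restricted trace $S$. Order $S'$ by the positions of the images, and delete each application whose head has already appeared. Heads in $S$ are distinct, so a producer of a body atom with a null still precedes its user. The result is a trace of the same depth, and neither its width nor its loose width has grown.

Suppose that $\alpha$ has a null among its frontier values and is covered by the head of an earlier $\beta$. Then the head of $g(\beta)$ covers $g(\alpha)$. Since $S$ is restricted and $g(\beta)$ is not after $g(\alpha)$, we have $g(\beta)=g(\alpha)$. So $\alpha$ and $\beta$ have the same rule. Covering then forces the same frontier values and the same head, and $\alpha$ would have been deleted. The result is therefore a restricted trace.

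Propositions 1, 4, 5 and 6 each construct a supported sequence that a substitution maps into the given trace. So their conclusions on depth and width carry over. Lemma 2 changes neither rules, frontier values, heads nor order, so it preserves restricted traces.

*Lemma 1(b).* Given a restricted trace, form a database from its null-free positive body atoms and the heads of its applications with null-free frontier. Read the nulls of depth 1 as new constants. The remaining applications form an unblocked derivation from this database.

This derivation is restricted. Indeed, a database atom that covers a remaining application $\alpha$ contains all frontier values of $\alpha$, and hence a former null. It is then the head that created this null, which preceded $\alpha$ in the trace. This is impossible. Traces over a finite set of constants give finitely many such databases, so König's lemma applies as before.

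*Pumping.* In Proposition 2, require heads to be distinct. In condition 3, also require that the head of the selected application covers no other application in $X$ that has a null among its frontier values. Selecting applications one at a time shows that these conditions describe exactly the restricted traces.

*Folding.* From $\varphi(S_n)$, delete each application whose head has already appeared. Suppose that a remaining $\varphi(\alpha)$, with a null among its frontier values, is covered by the head of $\varphi(\beta)$ for an earlier $\beta$. Let $h$ and $\bar x$ be the head atom and the frontier of the rule of $\alpha$.

By (P) and the claim in Proposition 3, $\varphi$ is injective on each tuple. So the head of $\beta$ is $\sigma(h)$ for a map $\sigma$ with $\varphi(\sigma(\bar x))=\varphi(\alpha(\bar x))$. By (∗), $\sigma(\bar x)$ is either $\alpha(\bar x)$ or a shift of it. Hence $S_n$ has an application $\alpha'$ of the same rule with frontier values $\sigma(\bar x)$.

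The head of $\beta$ covers $\alpha'$, so $\alpha'$ is not after $\beta$, and thus it precedes $\alpha$. But $\varphi(\alpha')$ and $\varphi(\alpha)$ have the same head, so $\varphi(\alpha)$ was deleted. This contradiction shows that the folded trace is restricted.

The proofs of Theorems 1 and 2 now apply unchanged. □
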